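# Self-Predictive Learning Need Not Converge on Reversible Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-predictive learning, as in BYOL, SimSiam and latent prediction for reinforcement learning, trains an encoder to predict its own output on a second view. With a linear encoder and white inputs, it finds the most predictable features. We ask whether reversibility of the data suffices when the inputs are not white, as it does to make TD-learning a gradient flow. It does not. With an optimal predictor and at least two features, every non-white input covariance admits data on which the encoder stably keeps the two least predictable directions, and data on which it cycles. With at least three features and a condition number above $17+12\sqrt2$, all critical points can be unstable, so that the representation fails to converge from almost every orthonormal initialization. This constant is optimal when one input dimension is discarded. The failure occurs on an eight-state reversible Markov chain, and at any finite predictor and target rates.

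## 1 Introduction

Self-predictive learning is widely used to train representations without labels (Grill et al., 2020; Chen and He, 2021; Schwarzer et al., 2021). Its update contains a stop-gradient, so it comes with no objective that is guaranteed to improve. The usual explanation of its success is spectral: the encoder moves towards the features that are most correlated across views.

Analyses of the gradient dynamics support this explanation when the input covariance is a multiple of the identity, or commutes with the cross-covariance of the views (Tian et al., 2021; Wang et al., 2021; Tang et al., 2023; Littwin et al., 2024). For a Markov chain, the first condition says that all states are equally likely. Neither condition is typical. This leaves a basic question: *on reversible data with a general covariance, does linear self-predictive learning converge, and does it find the most predictable features?* To our knowledge the question has been open even for an exactly optimal predictor. Section 6 reviews what is known.

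There is reason to expect a positive answer. Tang and Munos (2023) study an encoder and a linear head trained by TD-learning. They solve for the head exactly, use the resulting conservation law, and observe that reversibility makes the *key matrix* of the update symmetric. The dynamics is then a gradient flow, however uneven the state distribution is. For self-prediction, linearizing at a critical point produces one similar symmetric matrix per feature, together with a term that couples them. Analyzing the coupling settles the question.

**White inputs are necessary.** With two or more features, the spectral explanation holds for all reversible data with a given input covariance if and only if that covariance is a multiple of the identity (Section 4).

**The representation can fail to converge from almost every initialization.** Suppose the input covariance has three eigenvalues with consecutive ratios above $3+2\sqrt2$, and there are at least three features. Then for an open set of data, every critical point is unstable. We prove a matching stability result when one dimension is discarded (Sections 5.1 and 5.2).

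**The failure extends to Markov chains and finite learning rates.** It occurs for one-hot inputs on a reversible chain, and with a trained predictor and a moving-average target (Sections 5.3 and 5.4).

All proofs are in the appendix.

## 2 Background

Let $(x,x')$ be a pair of views in $\mathbb R^n$. The data are *reversible* if $(x,x')$ and $(x',x)$ have the same law. Then
$$\Sigma=\mathbb E[xx^T],\qquad C=\mathbb E[xx'^T]$$
are both symmetric. We assume $0\prec C\preceq\Sigma$ and call such a $C$ *admissible*. Two examples are standard.

- **Augmentations.** Let $x=s+\xi$ and $x'=s+\xi'$, where $s\sim\mathcal N(0,C)$ and $\xi,\xi'\sim\mathcal N(0,\Sigma-C)$ are independent. This realizes every admissible $C$.
- **Markov chains.** Let $x,x'$ be one-hot encodings of consecutive states of a stationary reversible chain with transition matrix $P$, whose eigenvalues are positive. Then $\Sigma=D$ and $C=DP$, where $D$ is the diagonal matrix of stationary probabilities.

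Let $\kappa$ be the condition number of $\Sigma$. The inputs are *white* if $\kappa=1$. The eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$ of
$$T=\Sigma^{-1}C$$
are the canonical correlations of the views. Fix a number of features $1\le k<n$. When $\lambda_k>\lambda_{k+1}$, the first $k$ eigenvectors of $T$ span the *top subspace*.

The learner has an encoder $\Phi\in\mathbb R^{n\times k}$, a predictor $W\in\mathbb R^{k\times k}$ and a target encoder $\Psi\in\mathbb R^{n\times k}$. Its loss is
$$\tfrac12\,\mathbb E\,\big|\operatorname{sg}(\Psi^Tx')-W^T\Phi^Tx\big|^2,$$
where sg is the stop-gradient. In continuous time, the expected updates are
$$\dot\Phi=(C\Psi-\Sigma\Phi W)W^T,\qquad \dot W=\eta\,\Phi^T(C\Psi-\Sigma\Phi W),\qquad \dot\Psi=\tau(\Phi-\Psi). \tag{1}$$
Here $\eta>0$ and $\tau\in(0,\infty]$. A finite $\tau$ gives the moving average of BYOL. The value $\tau=\infty$ means $\Psi=\Phi$, as in SimSiam.

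We write $\|\cdot\|$ for the operator norm, $\langle A,B\rangle=\operatorname{Tr}(A^*B)$, and $\|\cdot\|_F$ for the Frobenius norm.

## 3 Self-predictive learning on two time scales

Following Tang et al. (2023) and Tang and Munos (2023), we first set $\Psi=\Phi$ and keep the predictor optimal. Define
$$S=\Phi^T\Sigma\Phi,\qquad W_\Phi=S^{-1}\Phi^TC\Phi,\qquad E_\Phi=C\Phi-\Sigma\Phi W_\Phi .$$
The two time-scale dynamics is
$$\dot\Phi=E_\Phi W_\Phi^T. \tag{2}$$

### 3.1 A flow on subspaces

The conservation laws in the next lemma are known (Tian et al., 2021; Tang et al., 2023).

**Lemma 1.** *Along (1), the matrix $\Delta=\Phi^T\Phi-WW^T/\eta$ is constant. Along (2), $\Phi^T\Phi$ is constant. For orthonormal $\Phi$, (2) induces an analytic flow on the Grassmannian of $k$-dimensional subspaces $\mathcal V=\operatorname{span}(\Phi)$. Its critical points are the $T$-invariant subspaces.*

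Until Section 5.4, the initialization is orthonormal and "almost every" refers to the uniform measure. A critical point *keeps* the $k$ eigenvalues of $T$ restricted to $\mathcal V$ and *discards* the others.

### 3.2 Key matrices at a critical point

**Lemma 2.** *Let $\Phi$ be a basis of a $T$-invariant subspace, let $W=W_\Phi$, and let $U$ be an orthonormal basis of the orthogonal complement. Put*
$$\tilde\Sigma=(U^T\Sigma^{-1}U)^{-1},\qquad \tilde T=U^TTU,\qquad \tilde C=\tilde\Sigma\tilde T.$$
*Then $\tilde C$ is symmetric positive definite, and the eigenvalues of $\tilde T$ are the discarded ones. The Jacobian of (2) vanishes on directions of the form $\Phi Y$ and maps $UX$ to $-U\mathcal MX$, where*
$$\mathcal MX=(\tilde\Sigma XW-\tilde CX)\,W^T. \tag{3}$$

We call a critical point *stable* if all eigenvalues of $\mathcal M$ have positive real part. A stable point attracts a neighborhood. We call it *unstable* if some eigenvalue has negative real part.

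**Remarks on the relation to TD-learning.** In an eigenbasis of $W$, the bracket in (3) acts on the column belonging to a kept eigenvalue $\lambda$ by
$$\lambda\,\tilde\Sigma(I-\gamma\tilde T),\qquad\gamma=1/\lambda.$$
Up to the factor $\lambda$, this has the form of the key matrix $D(I-\gamma P)$ of TD-learning. Reversibility makes these $k$ matrices symmetric, and they are all positive definite exactly at the top subspace. However, the factor $W^T$ mixes the columns unless $W$ is symmetric. Our negative results all come from this mixing.

We use two tests for instability. Define
$$\varphi_W(\mu)=\operatorname{Tr}\big(W^{-T}(W-\mu I)^{-1}\big).$$

**Lemma 3.** *An operator of the form (3) has an eigenvalue with negative real part in each of the following cases.*

*(a) $W$ and $W^T$ share an eigenvector whose eigenvalue is smaller than some eigenvalue of $\tilde T$.*

*(b) $W$ and $\tilde T$ have no common eigenvalue, and $\varphi_W(\mu)<0$ for every eigenvalue $\mu$ of $\tilde T$.*

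## 4 When does self-prediction learn the top subspace?

A natural measure of progress is the trace objective $f(\Phi)=\frac12\operatorname{Tr}(W_\Phi^2)$. It depends only on $\operatorname{span}(\Phi)$ and is maximized by the top subspace.

**Lemma 4.** $\nabla f(\Phi)=2E_\Phi S^{-1}W_\Phi^T$.

The update (2) differs from $\frac12\nabla f$ only by the factor $S^{-1}$, and $S$ is the covariance of the prediction targets. Isotropic targets therefore play the role that isotropic rewards play in the spectral theorem of Tang and Munos (2023). Any anisotropy of the inputs is enough to lose the guarantee.

**Theorem 1.** *Fix $\Sigma\succ0$ and $1\le k<n$. The following are equivalent for (2).*

*(i) $k=1$ or $\kappa=1$.*

*(ii) For every admissible $C$ with distinct canonical correlations, almost every trajectory converges to the top subspace.*

*(iii) For every admissible $C$, the flow on subspaces has no non-constant periodic orbit.*

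*Moreover, let $k\ge2$ and $1<\rho<(\kappa+1)^2/(4\kappa)$. For a nonempty open set of admissible $C$, some stable critical point keeps $\lambda_{n-1}$ and $\lambda_n$, while every eigenvalue that it discards exceeds $\rho\lambda_{n-1}$.*

For $k=2$, this stable point is the least predictable plane. A periodic orbit also excludes any replacement for $f$: no function of the subspace can increase strictly along all non-constant trajectories.

## 5 When does the representation fail to converge?

Theorem 1 leaves open that typical trajectories converge to some critical point. Stronger anisotropy rules this out too.

### 5.1 All critical points can be unstable

**Theorem 2.** *Let $3\le k<n$. Suppose that $\Sigma$ has eigenvalues $\sigma_1,\sigma_2,\sigma_3$ with*
$$\sigma_1/\sigma_2>3+2\sqrt2,\qquad\sigma_2/\sigma_3>3+2\sqrt2 .$$
*Then for a nonempty open set of admissible $C$, every critical point of (2) is unstable, including the top subspace. For these $C$ and almost every initialization, $\operatorname{span}(\Phi_t)$ does not converge.*

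The encoder stays orthonormal, so this is neither collapse nor blow-up. Nor is it a rotation of the features within a fixed subspace, since the projector $\Phi_t\Phi_t^T$ has no limit. The hypothesis on $\Sigma$ holds, for instance, for any power-law spectrum in high enough dimension.

### 5.2 The threshold on the condition number

Theorem 2 gives examples for every $\kappa>(3+2\sqrt2)^2=17+12\sqrt2\approx33.97$. The next result is a converse.

**Theorem 3.** *Let $C$ be admissible with $\lambda_k>\lambda_{k+1}$. The top subspace is stable if*

*(a) $n=k+1$ and $\kappa\le17+12\sqrt2$, or*

*(b) $\kappa\le3$, for any $n$ and $k$.*

Thus for $n=k+1\ge4$, non-convergence from almost every initialization is possible exactly when $\kappa>17+12\sqrt2$. For $3\le k<n-1$, the threshold lies between $3$ and $17+12\sqrt2$. We do not determine it there.

### 5.3 Reversible Markov chains

**Corollary 1.** *There is a reversible chain on eight states, with positive transition probabilities, positive eigenvalues and stationary distribution proportional to $(36,36,6,6,1,1,1,1)$, that has the following property. With one-hot inputs and $k=4$, the subspace learned by (2) fails to converge from almost every initialization.*

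On the same chain, end-to-end linear TD-learning is a gradient flow for every reward (Tang and Munos, 2023).

### 5.4 Trained predictors and moving-average targets

We now return to (1). Weakly correlated views slow down the encoder relative to the predictor and the target. This lets us transfer Theorem 2 to any fixed learning rates.

**Theorem 4.** *Let $\Sigma$ and $k$ be as in Theorem 2. There are an admissible $C$ and $r\in(0,\frac14)$ with the following property. Fix any $\eta>0$ and $\tau\in(0,\infty]$, and run (1) on the data $(\Sigma,\varepsilon C)$ with $\varepsilon>0$ small enough. Then every trajectory with $\|\Delta-I\|<r$ is bounded and satisfies $\Phi_t^T\Phi_t\succeq\frac34I$. For Lebesgue-almost every such initialization, $\operatorname{span}(\Phi_t)$ does not converge.*

The condition on $\Delta$ holds whenever the encoder starts nearly orthonormal and the predictor starts small. The initial target is unrestricted.

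## 6 Discussion on related work

**TD-learning under reversibility.** Ollivier (2018) showed that TD-learning on a reversible chain is a gradient descent. Tang and Munos (2023) combined this symmetry with a two time-scale analysis of the representation. Our reduction to subspaces and symmetric key matrices have counterparts in their analysis, and we take from them the attention to isotropy of the targets. They do not study the convergence of self-prediction.

**Self-prediction with white or commuting data.** Tang et al. (2023) analyzed (2), proved that it does not collapse, and showed that the trace objective increases for a symmetric chain with uniform sampling. The monotonicity in Theorem 1 for $\kappa=1$ is theirs. Khetarpal et al. (2024) and Voelcker et al. (2024) build on that setting, and Senge (2026, §10.37.5) studies which critical point is reached for a symmetric transition matrix. Tian et al. (2021), Wang et al. (2021) and Littwin et al. (2024) solve related dynamics under isotropy or simultaneous diagonalizability. Theorems 1 and 2 show that such assumptions cannot simply be dropped.

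**General covariances.** Ponce et al. (2025) show that the stop-gradient update is in general not the gradient of a function, and study the equilibria of the regularized linear model. A field that is not a gradient can still have a Lyapunov function and converge. Our results exclude both. Arbel et al. (2026) analyze equilibria and their stability for a linear predictor and encoders that range over square-integrable functions. Dai et al. (2026) show that exact alternating updates for linear BYOL perform a power iteration and converge to the top eigenspace. Theorem 2 shows that this conclusion does not carry over to gradient updates.

**Whitened targets.** If the target $\Phi^Tx'$ is replaced by $S^{-1/2}\Phi^Tx'$, the update becomes $\frac12\nabla f$ by Lemma 4, and cycles disappear. Regression onto whitened targets is a classical way to compute canonical correlations (Golub and Zha, 1995).

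## 7 A numerical example

The following instance of non-convergence can be checked by hand. Take $k=3$, $\Sigma=\operatorname{diag}(625,25,1,1)$ and
$$C=\frac1{10}\begin{pmatrix}3750&250&25&0\\250&175&10&0\\25&10&6&0\\0&0&0&4\end{pmatrix}.$$
The canonical correlations are $(7\pm2\sqrt2)/10$, $0.5$ and $0.4$. The smallest is $0.4$, with eigenvector $e_4$. Three of the four critical points contain $e_4$, and they are unstable by Lemma 3(a). At the top subspace,
$$100\,\mathcal MX=X\begin{pmatrix}12.1616&22.816&54.24\\61.216&121.16&282.4\\154.08&320.8&737\end{pmatrix}.$$
This matrix has determinant $205$, and its principal $2\times2$ minors sum to $-616.4048$. The reciprocals of its eigenvalues therefore have a negative sum, so the top subspace is unstable too.

## 8 Conclusion

Reversibility does not make linear self-predictive learning converge. With two or more features, any anisotropy of the inputs allows spurious attractors and cycles. With three or more, moderate anisotropy can make every critical point unstable.

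Our results concern orthonormal or nearly orthonormal initializations, without weight decay or output normalization. The effect of those ingredients remains open, as does the exact threshold for $n>k+1$.

# Appendices

## A Standard results

We use three facts about smooth vector fields.

**Fact 1.** The initial conditions whose trajectories converge to an equilibrium at which the Jacobian has an eigenvalue with positive real part form a null set. The equilibria need not be isolated. This is the center-stable manifold argument of Lee et al. (2019), applied to the time-one map.

**Fact 2** (Hopf; see Marsden and McCracken, 1976). Consider an analytic one-parameter family of planar fields. Suppose that the eigenvalues at an equilibrium cross the imaginary axis at $\pm i\omega\ne0$ with nonzero speed. Then non-constant periodic orbits exist for some parameter values arbitrarily close to the crossing.

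**Fact 3** (Aulbach, 1984). Suppose that the $\omega$-limit set of a bounded trajectory lies in a smooth manifold of equilibria. Suppose also that, along this manifold, the number of Jacobian eigenvalues off the imaginary axis equals its codimension. Then the trajectory converges to a single point.

## B Proofs

### Proof of Lemma 1

Along (1) we have $\Phi^T\dot\Phi=\dot WW^T/\eta$. Adding the transpose gives $\dot\Delta=0$. Along (2), the identity $\Phi^TE_\Phi=0$ gives $\Phi^T\dot\Phi=0$.

Replacing $\Phi$ by $\Phi O$, with $O$ orthogonal, multiplies the right side of (2) by $O$. Hence the flow descends to subspaces. Since $\Phi^T\dot\Phi=0$ and $W_\Phi$ is invertible, a subspace is critical exactly when $E_\Phi=0$, that is, $T\Phi=\Phi W_\Phi$. Conversely, if $T\Phi=\Phi W$ for some $W$, multiplying by $\Phi^T\Sigma$ gives $W=W_\Phi$. ∎

Multiplying $C$ by $c>0$ multiplies (2) by $c^2$. In the constructions below, we may therefore take any $C\succ0$ and rescale at the end so that $C\prec\Sigma$.

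### Proof of Lemma 2

Invariance gives $U^TT=\tilde TU^T$, so $\tilde T$ has the discarded eigenvalues. Also
$$\tilde T\tilde\Sigma^{-1}=U^T\Sigma^{-1}C\Sigma^{-1}U$$
is symmetric positive definite. Hence so is $\tilde C=\tilde\Sigma(\tilde T\tilde\Sigma^{-1})\tilde\Sigma$.

The field vanishes at every basis of the subspace, which handles the directions $\Phi Y$. Let $\delta E$ be the derivative of $E_\Phi$ in the direction $UX$. Differentiating $\Phi^TE_\Phi=0$ at a point where $E_\Phi=0$ gives $\Phi^T\delta E=0$. So $\delta E=UZ$ for some $Z$.

Now differentiate $\Sigma^{-1}E_\Phi=T\Phi-\Phi W_\Phi$ and multiply by $U^T$. This gives $\tilde\Sigma^{-1}Z=\tilde TX-XW$. The derivative of the field is therefore $UZW^T=-U\mathcal MX$. ∎

**Block structure.** Suppose that $\mathbb R^n$ is an orthogonal sum of subspaces invariant under both $\Sigma$ and $C$, and that $\mathcal V$ splits accordingly. In adapted bases, $W$, $\tilde\Sigma$ and $\tilde C$ are block diagonal. Then $\mathcal M$ is the direct sum of the operators
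$$X\mapsto(\tilde\Sigma_iXW_j-\tilde C_iX)W_j^T,$$
and Lemma 3 applies to each. If the discarded block $i$ is one-dimensional with eigenvalue $\mu$, this operator is right multiplication by a positive multiple of
$$(W_j-\mu I)W_j^T. \tag{4}$$

### Proof of Lemma 3

(a) Let $Wz=W^Tz=\lambda z$. Then
$$\mathcal M(\xi z^T)=\lambda(\lambda\tilde\Sigma-\tilde C)\xi z^T .$$
The symmetric matrix $\lambda\tilde\Sigma-\tilde C$ has a negative eigenvalue, and $\lambda>0$.

(b) Choose a basis $z_j$ with $z_i^T\tilde\Sigma z_j=\delta_{ij}$ and $z_i^T\tilde Cz_j=\mu_j\delta_{ij}$. Solving $\mathcal MX=Y$ in this basis gives
$$X=\sum_jz_jz_j^T\,Y\,W^{-T}(W-\mu_jI)^{-1}.$$
Hence $\operatorname{Tr}\mathcal M^{-1}=\sum_j|z_j|^2\varphi_W(\mu_j)<0$. So $\mathcal M^{-1}$, and therefore $\mathcal M$, has an eigenvalue with negative real part. ∎

For orthonormal $\Phi$ at a critical point, $W=\Phi^TT\Phi$. A common eigenvector of $T$ and $T^T$ lying in $\mathcal V$ thus yields one of $W$ and $W^T$.

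### Proof of Lemma 4

Write $B=\Phi^TC\Phi$ and $W=S^{-1}B$, so that $dW=S^{-1}(dB-dS\,W)$. The matrices $WS^{-1}$ and $W^2S^{-1}$ are symmetric. Hence
$$df=\operatorname{Tr}(WS^{-1}dB)-\operatorname{Tr}(W^2S^{-1}dS)=2\langle d\Phi,E_\Phi WS^{-1}\rangle .$$
Finally, $WS^{-1}=S^{-1}W^T$. ∎

### Proof of Theorem 1

**(i) implies (ii) and (iii).** Under (i), $S=sI$ for a scalar $s>0$. Lemma 4 gives $\dot f=2\|\dot\Phi\|_F^2/s$, which proves (iii).

If the eigenvalues are distinct, there are finitely many critical points. By LaSalle's principle, each trajectory converges to one of them. A critical point other than the top subspace keeps an eigenvalue smaller than a discarded one. Since $W$ is symmetric, it is unstable by Lemma 3(a). Fact 1 gives (ii).

**A spurious attractor.** Let $k\ge2$ and $\kappa>1$. Diagonalize $\Sigma$ so that its extreme eigenvalues form the first $2\times2$ block, $\Sigma_2$. For $0<\delta<1$, put
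$$H=\frac12\begin{pmatrix}1+\delta&1-\delta\\1-\delta&1+\delta\end{pmatrix},\qquad C_2=\Sigma_2^{1/2}H\Sigma_2^{1/2},\qquad T_2=\Sigma_2^{-1}C_2 .$$
The eigenvalues of $T_2$ are $1$ and $\delta$. Define
$$\mu_*=\frac{\|T_2\|_F^2}{1+\delta}=\frac{2(1+\delta)^2+(1-\delta)^2(\kappa+\kappa^{-1})}{4(1+\delta)} .$$
As $\delta\to0$, this tends to $(\kappa+1)^2/(4\kappa)$. Fix $\delta$ so that $\mu_*>\rho$. The matrix $M(\mu)=(T_2-\mu I)T_2^T$ satisfies
$$\operatorname{Tr}M(\mu)=(1+\delta)(\mu_*-\mu),\qquad\det M(\mu)=\delta(\mu-1)(\mu-\delta). \tag{5}$$
For $1<\mu<\mu_*$, both of its eigenvalues therefore have positive real part.

Extend $C_2$ diagonally so that $T=T_2\oplus\operatorname{diag}(\ell_3,\dots,\ell_n)$, with distinct $\ell_j$. Choose $\ell_3,\dots,\ell_{n-k+2}$ in $(\rho,\mu_*)$, and the remaining $k-2$ values above $\mu_*$. Let $\mathcal V$ be spanned by the first two and the last $k-2$ coordinate vectors.

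By (4), the blocks of $\mathcal M$ are positive multiples of $M(\ell_j)$, or of the positive scalars $\ell_i(\ell_i-\ell_j)$, where $i$ is kept and $j$ is discarded. Thus $\mathcal V$ is stable. The eigenvalues of $T$ are distinct, so this persists under small changes of $C$. This proves the last claim of the theorem and shows that (ii) fails.

**A periodic orbit.** Consider the subspaces spanned by the last $k-2$ coordinate vectors together with a plane in $\operatorname{span}(e_1,e_2,e_3)$. They form a two-dimensional manifold. It is invariant because (2) preserves block diagonal encoders.

On this manifold, the Jacobian at $\mathcal V$ is a fixed negative multiple of $M(\ell_3)$. By (5), its eigenvalues cross the imaginary axis away from zero, with nonzero speed, as $\ell_3$ passes through $\mu_*$. Fact 2 shows that (iii) fails. ∎

### Proof of Theorem 2

Diagonalize and rescale $\Sigma$ so that its first block is
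$$\Sigma_3=\operatorname{diag}(a^2,1,b^{-2}),\qquad a,b>1+\sqrt2 .$$

**Step 1: a projector with a negative quadratic form.** Put $(g_1,g_2,g_3)=(-a,1,1/b)$, so that $\Sigma_3=\operatorname{diag}(g_i^2)$. Define the positive numbers
$$p_1=\frac{a^3}{(a+1)(2a+1)},\qquad p_2=\frac a{a+1}+\frac1{b-1},\qquad p_3=\frac1{b(b-1)(b-2)} .$$
Let $y_i=\sqrt{p_i}$, $v_i=2y_i/g_i$ and $u=\Sigma_3^{-1}y-v$. Then
$$(u_1y_1,\;u_2y_2,\;u_3y_3)=\Big(\frac a{a+1},\;-p_2,\;\frac1{b-1}\Big).$$
It follows that $u\ne0$, that $u^Ty=0$, and that
$$\tfrac12u^Tv=-\frac1{a+1}-p_2+\frac b{b-1}=0 .$$
The projector $K_0=I-uu^T/|u|^2$ therefore fixes $y$ and maps $\Sigma_3^{-1}y$ to $v$. Consequently
$$\tfrac12\,y^T\Sigma_3K_0\Sigma_3^{-1}y=\sum_ip_ig_i=-\frac{(a+1)(a^2-2a-1)}{2a+1}-\frac{(b-1)(b^2-2b-1)}{b^2(b-2)} .$$
This is negative because $a,b>1+\sqrt2$.

**Step 2: an unstable block.** Let $K$ be symmetric, with eigenvalue $1$ on $y$, eigenvalue $\delta$ on $u$, and eigenvalue $1-\delta$ on the direction orthogonal to both. For small $\delta>0$ we still have $y^T\Sigma_3K\Sigma_3^{-1}y<0$. Put
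$$C_3=\Sigma_3^{1/2}K^{-1}\Sigma_3^{1/2},\qquad T_3=\Sigma_3^{-1}C_3 .$$
The eigenvalues of $T_3$ are distinct, and the smallest is $1$. Moreover,
$$\varphi_{T_3}(\mu)=\operatorname{Tr}\big(\Sigma_3K\Sigma_3^{-1}(K^{-1}-\mu I)^{-1}\big).$$
As $\mu\uparrow1$, the matrix $(1-\mu)(K^{-1}-\mu I)^{-1}$ tends to $yy^T/|y|^2$. We can therefore fix $\mu\in(0,1)$ with $\varphi_{T_3}(\mu)<0$.

**Step 3: all critical points.** Extend $C_3$ diagonally so that $T=T_3\oplus\operatorname{diag}(\ell_4,\dots,\ell_n)$ has distinct positive eigenvalues. Take $\ell_{k+1}=\mu$, with $\ell_j>\mu$ for $j\le k$ and $\ell_j<\mu$ for $j>k+1$.

The top subspace is $\operatorname{span}(e_1,\dots,e_k)$. It is unstable by Lemma 3(b), applied to the block that keeps $T_3$ and discards $\mu$.

Every other critical point contains some $e_j$ with $j>k$, and discards an eigenvalue larger than $\ell_j$. Since $e_j$ is an eigenvector of both $T$ and $T^T$, this point is unstable by Lemma 3(a).

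The finitely many critical points depend continuously on $C$, so they all remain unstable for nearby $C$. A convergent trajectory must converge to a critical point. Fact 1 completes the proof. ∎

### Proof of Theorem 3

Rescale $C$ so that $\lambda_{k+1}=1$. At the top subspace we then have $\tilde C\preceq\tilde\Sigma$ and $W=S^{-1/2}HS^{1/2}$, where $H$ is symmetric and $H\succ I$. Both $S$ and $\tilde\Sigma$ have condition number at most $\kappa$. The formula for $W$ is unchanged if $S$ is multiplied by a positive constant, which we choose below.

Suppose that $\mathcal MX=zX$ for a complex $X\ne0$, with $\operatorname{Re}z\le0$. Put $Y=XS^{-1/2}$ and $V=YSH^{-1}$. The eigenvalue equation becomes
$$\tilde\Sigma YH-\tilde CY=zVS^{-1}. \tag{6}$$

We derive three inequalities. First, $YS=VH$ gives
$$\langle V,YS\rangle>\|V\|_F^2. \tag{7}$$

Second, multiply (6) by $\tilde\Sigma^{-1}$ and take the inner product with $V$. We have $\langle V,YH\rangle=\langle Y,YS\rangle$ and $\langle V,\tilde\Sigma^{-1}VS^{-1}\rangle>0$. Hence
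$$\operatorname{Re}\langle V,\tilde TY\rangle\ge\langle Y,YS\rangle. \tag{8}$$

Third, the key operator $Y\mapsto\tilde\Sigma YH-\tilde CY$ is symmetric and positive definite. Taking the inner product of (6) with $Y$ shows that $z\langle Y,VS^{-1}\rangle$ is real and positive. Hence
$$\operatorname{Re}\langle V,YS^{-1}\rangle\le0. \tag{9}$$

Work in an orthonormal basis in which $S^{-1}=\operatorname{diag}(s_i)$, and let $v_i,y_i$ be the columns of $V,Y$. For any $\beta>0$, combining (7)–(9) gives
$$\sum_i\operatorname{Re}\,v_i^*\big[(s_i^{-1}-s_i)I+\beta\tilde T\big]y_i>\sum_i\Big(|v_i|^2+\frac\beta{s_i}|y_i|^2\Big)\ge\sum_i2\sqrt{\beta/s_i}\,|v_i||y_i| .$$
This is a contradiction provided that, for every $s=s_i$,
$$\|(s^{-1}-s)I+\beta\tilde T\|\le2\sqrt{\beta/s}. \tag{10}$$

**(a)** Here $\tilde T=1$. Scale $S$ so that all $s_i$ lie in $[3-2\sqrt2,\,3+2\sqrt2]$, and take $\beta=4$. Then (10) follows from
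$$(1+4s-s^2)^2-16s=(s-1)^2(s^2-6s+1)\le0 .$$

**(b)** The matrix $\tilde\Sigma^{1/2}\tilde T\tilde\Sigma^{-1/2}$ is symmetric with spectrum in $(0,1]$. Hence $\|\tilde T-\frac12I\|\le\sqrt3/2$. Scale $S$ so that all $s_i$ lie in $[0.55,1.65]$, and take $\beta=1$. It suffices to show
$$|s^{-1}-s+\tfrac12|+\tfrac{\sqrt3}2\le2s^{-1/2}.$$
With $c=(\sqrt3-1)/2<0.37$, this amounts to the two inequalities
$$(s^{-1/2}-1)^2-s+c\le0,\qquad s-s^{-1}-2s^{-1/2}+c\le0 .$$
The first left side is at most $0.13-0.55+0.37<0$. The second is increasing in $s$ and is below $-0.14$ at $s=1.65$. ∎

### Proof of Corollary 1

Let $\sigma=(36,6,1,1)^T/44$. Since $6>3+2\sqrt2$, the construction in Theorem 2 applies to $\operatorname{diag}(\sigma)$ with $n=4$ and $k=3$. Call the resulting matrix $T_o$. Rescale it so that its eigenvalues are at most $\frac12$ and $|(T_o)_{ij}|<\sigma_j/2$.

Fix $\theta>0$ below the smallest eigenvalue of $T_o$, and put $T_e=\theta I+(1-\theta)\mathbf 1\sigma^T$. On the states $(i,\alpha)\in\{1,\dots,4\}\times\{\pm1\}$, define
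$$P\big((i,\alpha),(j,\alpha')\big)=\tfrac12\big[(T_e)_{ij}+\alpha\alpha'(T_o)_{ij}\big].$$
These entries are positive and each row sums to one. The chain is reversible with stationary probabilities $\sigma_i/2$.

Functions that are even in $\alpha$ are orthogonal to those that are odd. On these two spaces $P$ acts as $T_e$ and $T_o$ respectively, and $D$ acts on each as $\frac12\operatorname{diag}(\sigma)$. The eigenvalues of $T_e$ are $1,\theta,\theta,\theta$, so the two spectra are positive and disjoint.

Every critical point therefore splits as $\mathcal V_e\oplus\mathcal V_o$. Let $d=\dim\mathcal V_e$, so that $\dim\mathcal V_o=4-d$. We show instability in each case.

1. **$d=0$.** Then $\mathcal V_o$ contains $e_4$, and the eigenvalue $1$ is discarded. Lemma 3(a) applies.

2. **$d\ge1$ and $\mathbf 1\notin\mathcal V_e$.** The even block of $W$ is $\theta I$, and $1$ is discarded. Lemma 3(a) applies.

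3. **$\mathcal V_e=\operatorname{span}(\mathbf 1)$.** The block with odd rows and odd columns is a positive multiple of the operator at a critical point in Theorem 2. It is unstable.

4. **$d=2$ and $\mathbf 1\in\mathcal V_e$.** In a suitable orthonormal basis, the even block of $W$ is $W_e=\begin{pmatrix}1&q\\0&\theta\end{pmatrix}$. For $\theta<\mu\le\frac12$ we have $\theta(\mu-\theta)\le\frac1{16}$, so
$$\varphi_{W_e}(\mu)=\frac1{1-\mu}-\frac1{\theta(\mu-\theta)}-\frac{q^2}{\theta(1-\mu)(\mu-\theta)}\le2-16<0.$$
Lemma 3(b) applies to the block with odd rows and even columns.

5. **$d\ge3$.** Then $\mathcal V_e$ contains a nonzero vector orthogonal to $\mathbf 1$ and $\sigma$. It is an eigenvector of both $T_e$ and $T_e^T$, with eigenvalue $\theta$. Some eigenvalue of $T_o$ is discarded, so Lemma 3(a) applies.

Fact 1 completes the proof. ∎

### Proof of Theorem 4

**Step 1: choice of $C$ and $r$.** Call $\mathcal M$ *hyperbolic* if it has no eigenvalue on the imaginary axis. We first show that this holds at all critical points for a dense set of $C$.

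Take $\Sigma=\operatorname{diag}(\sigma_i)$ and write $C=\Sigma^{1/2}O\Lambda O^T\Sigma^{1/2}$. Here $O\in SO(n)$, and $\Lambda$ is diagonal with strictly decreasing positive entries. This parameter space is connected.

For each choice of kept indices, consider the product $\prod_{p,q}(z_p+z_q)$ over the eigenvalues of $\mathcal M$. It is analytic in $(O,\Lambda)$, and it vanishes whenever $\mathcal M$ is not hyperbolic. At $O=I$, the eigenvalues are $\sigma_j\lambda_i(\lambda_i-\lambda_j)$, with $i$ kept and $j$ discarded. The sum of any two is a nonzero polynomial in $\Lambda$. So the product is not identically zero, and its zero set is nowhere dense.

Choose $C$ in the open set of Theorem 2, with distinct eigenvalues and all critical points hyperbolic. By continuity and compactness, there is $r\in(0,\frac14)$ such that $\mathcal M$ is hyperbolic and unstable throughout the compact set
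$$\mathcal E=\{\Phi:\operatorname{span}(\Phi)\text{ is }T\text{-invariant},\ \|\Phi^T\Phi-I\|\le2r\}.$$

Put $W=\varepsilon Q$, $h=\varepsilon^2$ and $F=C\Psi-\Sigma\Phi Q$. On the data $(\Sigma,\varepsilon C)$, system (1) becomes
$$\dot\Phi=hFQ^T,\qquad\dot Q=\eta\Phi^TF,\qquad\dot\Psi=\tau(\Phi-\Psi).$$
By Lemma 1, $\Phi^T\Phi=\Delta+hQQ^T/\eta\succeq\frac34I$. Below, $W_\Phi$ and $E_\Phi$ refer to the unscaled $C$. The constants $c,c_1,c_2$ are independent of $h$ and of the initialization.

**Step 2: boundedness.** Let $q=\|Q\|_F^2$ and $p=\|\Psi\|_F^2$. Young's inequality and $\|\Phi Q\|_F^2\ge\frac34q$ give
$$\dot q=2\eta\langle\Phi Q,\,C\Psi-\Sigma\Phi Q\rangle\le c_1p-c_2q .$$
Also $\|\Phi\|_F^2\le2k+hq/\eta$. If $\tau=\infty$, this yields $\dot q\le2c_1k-(c_2-c_1h/\eta)q$. If $\tau<\infty$, then $\dot p\le\tau(\|\Phi\|_F^2-p)$, so
$$\frac d{dt}\Big(q+\frac{2c_1}\tau p\Big)\le4c_1k-\Big(c_2-\frac{2c_1h}\eta\Big)q-c_1p .$$
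For small $h$, every trajectory is therefore bounded. Its $\omega$-limit set lies in a ball whose radius does not depend on $h$ or on the initialization.

**Step 3: a convergent subspace forces equilibrium.** Introduce $A=\Psi-\Phi$ and $Z=Q-W_\Phi$. If $\tau=\infty$, set $A=0$ and omit its equation. Then $\Phi^TF=\Phi^TCA-SZ$, and
$$\begin{aligned}\dot\Phi&=h(E_\Phi+CA-\Sigma\Phi Z)(W_\Phi+Z)^T,\\ \dot A&=-\tau A-\dot\Phi,\\ \dot Z&=-\eta SZ+\eta\Phi^TCA-\tfrac d{dt}W_\Phi .\end{aligned}\tag{11}$$

Suppose that $\operatorname{span}(\Phi_t)$ converges. Take any solution inside the $\omega$-limit set. It exists for all real times, obeys the bounds of Step 2, and has constant span. Let $\nu=\sup_t\|\dot\Phi\|_F$ along this solution.

Since $S$ is uniformly positive definite, variation of constants in (11) gives
$$\sup_t\|A\|_F+\sup_t\|Z\|_F\le c\nu.$$
Since the span is constant,
$$\dot\Phi=\Phi(\Phi^T\Phi)^{-1}\Phi^T\dot\Phi=h\,\Phi(\Phi^T\Phi)^{-1}(\Phi^TCA-SZ)Q^T .$$
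Thus $\nu\le ch\nu$, after enlarging $c$, and $\nu=0$ for small $h$. It follows that $A=Z=0$ and $E_\Phi=0$. Also $\|\Phi^T\Phi-I\|\le r+ch<2r$.

The $\omega$-limit set therefore lies in the manifold of equilibria defined by $A=Z=0$ and $\Phi$ in the relative interior of $\mathcal E$.

**Step 4: these equilibria attract a null set.** The tangent directions of this manifold are $(\Phi Y,0,0)$. Modulo these directions, Lemma 2 shows that the Jacobian of (11) has the form
$$\begin{pmatrix}-h\mathcal M&O(h)\\O(h)&N+O(h)\end{pmatrix}.$$
Here $N$ is block triangular, with diagonal blocks $A\mapsto-\tau A$ and $Z\mapsto-\eta SZ$.

One group of eigenvalues tends to those of $N$, which are negative. By taking a Schur complement, the remaining eigenvalues, divided by $h$, tend to those of $-\mathcal M$. Both limits are uniform on the compact set $\mathcal E$. For small $h$, none of these eigenvalues is on the imaginary axis, and at least one has positive real part.

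By Fact 3, a trajectory whose subspace converges must converge to a single such equilibrium. By Fact 1, the corresponding initializations form a null set. ∎
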